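# Matched Triple-Differences without Stability: Sharp Conditions for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2026) proves that matched triple-differences estimators are asymptotically normal if the matching is stable, meaning that one observation moves only a bounded amount of matching weight. We determine what happens when this condition is weakened or dropped. First, if the weights have $p>2$ moments and one treated unit moves an amount $J_n$ of weight, the error of the normal approximation is at most of order $\{(1+J_n)/\sqrt n\}^{(p-2)/(p-1)}$. This order is attained, so the requirement $J_n=O(1)$ can be relaxed to $J_n=o(\sqrt n)$ and no further. Second, we give a necessary and sufficient condition for normality. Third, without any stability condition, normality holds at almost every population at which the conditional variance has a limit distribution. At almost every population, no other limit law is possible. Finally, we find the exact worst-case size of the one-sided test. The critical value 2.36 gives a valid 95% interval however the matching is chosen from the covariates, provided that no unit dominates and the matching bias is removed.

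## 1 Introduction

Triple-differences (DDD) designs evaluate policies that reach only the eligible units in an exposed region. When the identifying assumption holds conditionally on covariates, each of the three untreated subgroups must be reweighted to resemble the treated subgroup. Liu (2026) does this with three pairwise matchings. The main theorem of that paper, its Theorem 2, shows that the resulting estimator is asymptotically normal for a whole class of matching procedures.

That class is limited by a stability condition: replacing one observation may reallocate only a bounded amount of weight. The condition is restrictive because researchers are advised to try several matchings and to choose among them by inspecting the covariates (Ho et al., 2007). One observation can then change the choice, and with it almost every weight. Liu gives simulation evidence that such switching can destroy normality. It has remained unclear how much instability is harmless, how widespread the failure is, and how large it can be.

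We answer these questions for arbitrary weights that do not use the outcomes.

1. **How much instability is harmless?** We prove a finite-sample normal approximation and a matching lower bound (Theorems 1 and 2). One treated unit may move $o(\sqrt n)$ weight, and sensitivity to untreated units is irrelevant. The weights need $2+\delta$ moments instead of $4+\delta$.
2. **What is the exact condition?** Normality holds under all local tilts of the treated covariate distribution if and only if those tilts leave the law of the conditional variance asymptotically unchanged (Theorem 3).
3. **How widespread is failure?** Among the populations at which the conditional variance converges in distribution, failure is confined to a null set (Theorem 4). Without that convergence, normality still holds almost everywhere after logarithmic averaging over sample sizes.
4. **How large can it be?** The asymptotic size of a one-sided 5% test has supremum about 11.5% (Theorem 5). The same formula gives critical values that are valid at every population.

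Like Liu's theorem, our results center the estimator at its matching bias. They do not reduce that bias.

### 1.1 Related Literature and Contribution

Our results connect three lines of work. The first is the asymptotic theory of matching. Abadie and Imbens (2006) and Lin, Ding and Han (2023) treat nearest-neighbor matching. Chen and Han (2024) prove that its conditional variance concentrates, and Jin (2026) treats optimal matching without replacement. Lin and Han (2025), Meng, Smith and Miratrix (2025) and Liu (2026) give sufficient conditions for classes of procedures. Shi et al. (2024) obtain Gaussian approximation bounds for a different statistic, the bias-corrected nearest-neighbor estimator of the average treatment effect.

Liu's paper is the closest to ours, and we take from it the use of the Efron–Stein inequality to turn stability into concentration. Normality *conditionally on the covariates*, when no weight dominates, is standard (see Armstrong and Kolesár, 2021). Our subject is the passage to the population effect. For that step we know of no earlier sharp rate, necessary condition, or theory for unstable procedures.

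The second line is the theory of superefficiency. Le Cam (1953) and Bahadur (1964) showed that superefficiency is confined to null sets; see also van der Vaart (1998, Section 8.6). Theorem 4(a) carries this idea over to matching, and Theorem 3 is related to the theorem of Basu (1955). Theorem 4(b) combines the equation of Stein (1972) with the second-moment argument used for almost sure central limit theorems (Lacey and Philipp, 1990).

The third line concerns adaptive trials. Proschan and Hunsberger (1995) found that choosing a second-stage sample size from first-stage outcomes can add $\tfrac14e^{-z^2/2}$ to the size of a test with critical value $z$. The Gaussian calculation behind Theorem 5 is of the same kind, and is a case of the tube formula of Hotelling (1939). What we add is that matching procedures reach this bound without seeing any outcome.

Section 2 gives the setup. Section 3 examines the stability condition, Section 4 dispenses with it, and Section 5 concludes. All proofs are in the appendix.

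## 2 Setup, Estimand, and Identification

### 2.1 Motivating Example

Cai (2016) studies an insurance program offered to tobacco growers in one county. A matched analysis compares these households with other households in that county, and with growers and non-growers elsewhere. Suppose the researcher computes several matchings and keeps the one with the best balance table.

Although no outcome is used, the choice can matter. The sample of treated households may happen to contain many whose covariates predict large effects. If that event also influences which matching is kept, the standard error becomes dependent on the estimation error.

### 2.2 Econometric Setup and Identification

Let $G$ and $S$ indicate exposure and eligibility, and let $D=GS$. Treatment begins in period $t^*$. The covariate $X$ takes values in any measurable space. Fix an event time $l\ge0$ and write $\Delta Y=Y_{t^*+l}-Y_{t^*-1}$. The target is $\tau=E[Y_{t^*+l}(1)-Y_{t^*+l}(0)\mid D=1]$.

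Let $\mu^{gs}(x)$ and $\sigma^2_{gs}(x)$ be the mean and variance of $\Delta Y$ given $(G,S,X)=(g,s,x)$. Put $\epsilon=\Delta Y-\mu^{GS}(X)$ and $p_{11}=P(D=1)$.

**Assumption 1 (Sampling and identification).** The $n$ units are i.i.d. Treatment is not anticipated, and each $P(G=g,S=s\mid X)$ is bounded away from zero. Conditional parallel gaps hold:
$$\sum_{g,s}(-1)^{g+s}E[\Delta Y(0)\mid G=g,S=s,X]=0 .$$

**Assumption 2 (Outcomes).** The functions $\mu^{gs}$ and $E[|\epsilon|^3\mid G,S,X]$ are bounded, and $\sigma^2_{gs}\ge\underline\sigma^2>0$.

By Assumption 1, the conditional effect on the treated is
$$\tau(x)=\mu^{11}(x)-\mu^{01}(x)-\mu^{10}(x)+\mu^{00}(x),$$
so $\tau=E[\tau(X)\mid D=1]$. Let $V_\tau=\operatorname{Var}(\tau(X)\mid D=1)$.

### 2.3 Estimation

Let $\mathcal I_{gs}$ be the set of units in subgroup $(g,s)$, and $n_{gs}$ its size. The *design* $\mathcal D_n$ is the σ-field generated by $(G_i,S_i,X_i)_{i\le n}$ and an independent random seed. Let $\mathcal C_n$ be generated by the same variables except the covariates of the treated units.

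A *procedure* is a sequence of measurable maps from the design to real weights $w=(w_1,\dots,w_n)$, with $w_i=1$ on $\mathcal I_{11}$. Writing $\sigma_i^2=\sigma^2_{G_iS_i}(X_i)$, define
$$\widehat\tau=\frac1{n_{11}}\sum_i(-1)^{G_i+S_i}w_i\Delta Y_i,\qquad \bar\tau=\frac1{n_{11}}\sum_{i\in\mathcal I_{11}}\tau(X_i),$$
$$B=E[\widehat\tau\mid\mathcal D_n]-\bar\tau,\qquad V_E=\frac1{n_{11}}\sum_iw_i^2\sigma_i^2,\qquad Z_n=\frac{\sqrt{n_{11}}\,(\widehat\tau-\tau-B)}{\sqrt{V_\tau+V_E}} .$$
These quantities are set to zero if $n_{11}=0$. Otherwise $V_E\ge\underline\sigma^2$.

Theorem 2 of Liu (2026) states that $\widehat\tau$ is consistent and that $Z_n\xrightarrow{d}N(0,1)$. Its population assumptions imply ours. They also include Lipschitz conditional moments and continuous covariate densities bounded away from zero on convex compact supports. Each pairwise matching must satisfy four conditions.

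- **(i)** $w_j=\sum_{i\in\mathcal I_{11}}w_{ij}$, where each row $(w_{ij})_{j\in\mathcal I_{gs}}$ is a probability vector. The $w_{ij}$ use only the labels and covariates of the two subgroups and are equivariant under relabeling.
- **(ii) Locality.** $E[\sum_{j\in\mathcal I_{gs}}w_{ij}\|X_j-X_i\|\mid i\in\mathcal I_{11}]\to0$.
- **(iii) Moments.** $E[w_j^{4+\delta}\mid j\in\mathcal I_{gs}]=O(1)$ for some $\delta>0$.
- **(iv) Stability.** When one observation is replaced by an independent copy, the total absolute change in the other weights has a bounded fourth moment.

When $V_\tau>0$, we have the decomposition
$$Z_n=\rho_nU_n+\sqrt{1-\rho_n^2}\,N_n, \tag{1}$$
where
$$\rho_n=\sqrt{\frac{V_\tau}{V_\tau+V_E}},\qquad U_n=\frac{\sqrt{n_{11}}(\bar\tau-\tau)}{\sqrt{V_\tau}},\qquad N_n=\frac{\sum_i(-1)^{G_i+S_i}w_i\epsilon_i}{\sqrt{n_{11}V_E}} .$$
When $V_\tau=0$, $Z_n=N_n$. Under mild conditions $(U_n,N_n)$ is asymptotically standard bivariate normal. The difficulty is that $\rho_n$ may depend on $U_n$.

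## 3 Diagnosis of the Stability Condition

### 3.1 The Sharp Threshold

Let $w^{(i)}$ be the weights obtained when the covariate of treated unit $i$ is redrawn from the law of $X$ given $D=1$. We measure instability by
$$J_n^2=\frac1n\sum_{i=1}^nE\big[D_i\,\|w-w^{(i)}\|_1^2\big].$$
We will use the moment condition
$$\frac1n\sum_{i=1}^nE|w_i|^p\le L\quad\text{for some }p>2. \tag{2}$$
Call a procedure *separable* if its untreated weights are $w_j=\sum_{i\in\mathcal I_{11}}w_{ij}$, where row $i$ is a probability vector on each untreated subgroup and depends only on $X_i$ and $\mathcal C_n$. Finally, let
$$d_n=\sup_t|P(Z_n\le t)-\Phi(t)|,\qquad \gamma=\frac{p-2}{p-1}.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

(a) Every procedure satisfying (2) has
$$d_n\le C\left(\frac{1+J_n}{\sqrt n}\right)^{\gamma}.$$
If $|w_i|\le L$ for all $i$, the bound holds with exponent 1.

(b) Every separable procedure satisfying (2) with $p=3$ has $d_n\le Cn^{-1/2}$.

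The constant $C$ depends only on $p$, $L$, $p_{11}$ and the bounds in Assumption 2.

Theorem 1 contains Liu's theorem. Condition (iii) gives (2) with $p=4+\delta$. Condition (iv), restricted to the event that the old and new observations are both treated, gives $J_n=O(1)$ by symmetry. For consistency, (2) gives $\widehat\tau-\tau-B=O_p(n^{-1/2})$, and (i) and (ii) give $B=o_p(1)$ when the means are Lipschitz.

Part (a) also allows negative weights, random choices, and dependence on the order of the data. For example, it covers greedy matching without replacement (Appendix A.1), which (i) excludes. Liu's nearest-neighbor and kernel examples are separable, so part (b) gives them the rate $n^{-1/2}$.

The next result shows that part (a) cannot be improved, even for local matching with nonnegative weights.

**Theorem 2.** There is a population satisfying all of Liu's population assumptions with the following property. Let $p>2$ and $1\le\bar J_n\le\sqrt n$. Then some procedure satisfies (i), (ii), (2) and $J_n\le\bar J_n$, has $B=0$, and obeys
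$$P(Z_n\le0)-\tfrac12\ \ge\ c\left(\frac{\bar J_n}{\sqrt n}\right)^{\gamma}$$
for some $c>0$ and all large $n$. If $p>4$ and $\bar J_n=1$, the procedure also satisfies (iii), with $\delta=p-4$, and (iv).

Thus $J_n=o(\sqrt n)$ guarantees normality and $J_n=O(\sqrt n)$ does not. Within Liu's own class, the worst-case rate is exactly $n^{-(2+\delta)/(6+2\delta)}$, which is slower than $n^{-1/2}$.

### 3.2 A Necessary and Sufficient Condition

From now on, the only standing restriction on the weights is the following consequence of (2).

**Assumption 3 (No dominant unit).** $\max_iw_i^2/\sum_iw_i^2\xrightarrow{p}0$.

If $V_\tau=0$, this already gives normality (Lemma 2). Suppose therefore that $V_\tau>0$.

Let $P_\theta$ be the population obtained from $P$ by multiplying the law of $X$ given $D=1$ by
$$e^{\theta\tau(x)-\kappa(\theta)},\qquad\text{where }\kappa(\theta)=\log E[e^{\theta\tau(X)}\mid D=1].$$
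The subgroup shares, the untreated covariate laws and the conditional laws of the potential outcomes are unchanged. Each $P_\theta$ satisfies Assumptions 1 and 2, with $\tau=\kappa'(\theta)$ and $V_\tau=\kappa''(\theta)$. Under $P_\theta$ we use these values in $Z_n$, $U_n$ and $\rho_n$. The procedure does not depend on $\theta$, so $V_E$ is the same function of the design for every $\theta$.

**Theorem 3.** Suppose Assumptions 1–3 hold and $V_\tau>0$. The following are equivalent.

(a) $Z_n\xrightarrow{d}N(0,1)$ under $P_{h/\sqrt n}$, for every $h\in\mathbb R$.

(b) $E_{h/\sqrt n}\,\chi(V_E)-E_0\,\chi(V_E)\to0$ for every $h\in\mathbb R$ and every continuous $\chi:[0,\infty]\to\mathbb R$.

(c) Under $P$, every subsequential limit law of $(V_E,U_n)$ on $[0,\infty]\times\mathbb R$ is a product measure.

Under $P$ alone, $Z_n\xrightarrow{d}N(0,1)$ if and only if $E[\rho_n^k\,\mathrm{He}_k(U_n)]\to0$ for every $k\ge1$, where $\mathrm{He}_k$ is the $k$th probabilists' Hermite polynomial.

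Condition (iv) restricts how the entire weight vector responds to the data. Condition (b) restricts only how the distribution of one number responds to the population. It allows $V_E$ to remain random in the limit.

## 4 Matched Triple-Differences without Stability

### 4.1 Asymptotic Theory

Every population with $V_\tau>0$ lies on a curve $\{P_\theta:\theta\in\mathbb R\}$. By "almost every population" we mean Lebesgue-almost every $\theta$ on each such curve.

**Theorem 4.** Suppose Assumptions 1 and 2 hold and $V_\tau>0$. Fix any procedure. There is a null set $\mathcal N\subset\mathbb R$ such that the following statements hold at every $\theta\notin\mathcal N$ for which $P_\theta$ satisfies Assumption 3.

(a) If $V_E$ converges in distribution on $[0,\infty]$ under $P_\theta$, then $Z_n\xrightarrow{d}N(0,1)$ under $P_\theta$.

(b) Whether or not $V_E$ converges,
$$\frac1{\log R}\sum_{n\le R}\frac1n\,P_\theta(Z_n\le t)\to\Phi(t)\quad\text{as }R\to\infty,\text{ for every }t.$$
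In particular, if $Z_n$ has a limit law under $P_\theta$, that law is $N(0,1)$.

The convergence hypothesis in (a) cannot be dropped. There are a population and a procedure such that Assumption 3 holds at every $\theta$, but $Z_n\xrightarrow{d}N(0,1)$ fails at every $\theta\ne0$.

To apply part (a) to Section 2.1, suppose that each of finitely many candidate matchings has a conditional variance with a constant probability limit. Suppose also that the probability of selecting each candidate converges. Then $V_E$ converges in distribution, however discontinuous the selection rule is.

### 4.2 Inference at Every Population

Theorem 4 is not uniform in $\theta$, and the exceptional set can be nonempty. We now bound the distortion everywhere. Let $A_n=\arccos\rho_n=\arctan\sqrt{V_E/V_\tau}$.

**Theorem 5.** Suppose Assumptions 1–3 hold and $V_\tau>0$. Let $0\le\omega\le\pi/2$. Suppose the distance from $A_n$ to $[a_n,a_n+\omega]$ is $o_p(1)$ for some $\mathcal C_n$-measurable $a_n\in[0,\pi/2]$. Then, for every $z>0$,
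$$\limsup_nP(Z_n>z)\le1-\Phi(z)+\frac{\omega}{2\pi}\,e^{-z^2/2}, \tag{3}$$
and the same bound holds for $P(Z_n<-z)$.

For every $z>0$ and $\omega<\pi/2$, equality in (3) is attained by a population satisfying Liu's assumptions and a procedure satisfying (i)–(iii).

The hypothesis always holds with $a_n=0$ and $\omega=\pi/2$. The supremum of the asymptotic one-sided size is therefore $1-\Phi(z)+\tfrac14e^{-z^2/2}$. This is about $0.115$ at $z=1.645$, and it crosses $0.025$ between $z=2.35$ and $z=2.36$.

A restricted search costs less. Suppose the researcher chooses, by any function of the design, among finitely many procedures that satisfy (2) and $J_n=o(\sqrt n)$. By (6) below, each candidate's $V_E$ is within $o_p(1)$ of a $\mathcal C_n$-measurable variable. If the largest $V_E$ is at most twice the smallest, we may take
$$\omega=\max_{x>0}\{\arctan(\sqrt2x)-\arctan x\}<0.173 .$$
The critical value $2.03$ then keeps each tail below $0.025$.

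### 4.3 Variance Estimation

The standard error can also be estimated without stability. Let $\widehat\mu_i^{gs}$ be uniformly bounded fitted values with
$$\frac1n\sum_i\{\widehat\mu_i^{gs}-\mu^{gs}(X_i)\}^2\xrightarrow{p}0 .$$
For Euclidean covariates, cross-fitted nearest-neighbor regression, truncated at a bound for $|\mu^{gs}|$, has this property by Stone (1977) and overlap. Let $\widehat V_\tau$ be the sample variance of $\sum_{g,s}(-1)^{g+s}\widehat\mu_i^{gs}$ over $i\in\mathcal I_{11}$, and set
$$\widehat V=\widehat V_\tau+\frac1{n_{11}}\sum_iw_i^2\big(\Delta Y_i-\widehat\mu_i^{G_iS_i}\big)^2 .$$

**Theorem 6.** Under Assumptions 1 and 2 and condition (2), $\widehat V/(V_\tau+V_E)\xrightarrow{p}1$. If also $\sqrt n(\widehat B-B)\xrightarrow{p}0$, then
$$\sqrt{n_{11}}\,(\widehat\tau-\widehat B-\tau)/\sqrt{\widehat V}=Z_n+o_p(1),$$
and the interval $\widehat\tau-\widehat B\pm2.36\,(\widehat V/n_{11})^{1/2}$ has asymptotic coverage at least 95%.

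**Remark 4.1.** Liu (2026, Theorem 3) constructs such a $\widehat B$ under additional smoothness and locality conditions. The Taylor expansion that controls $\widehat B-B$ there does not use stability.

## 5 Conclusion

Stability matters in matched triple-differences only because the conditional variance can depend on the sample average of the conditional treatment effects. We have found the sharp bound on instability that rules this out, the corresponding rate of normal approximation, and the exact condition for normality. Without stability, non-normal limit laws occur only on null sets, and an explicit critical value protects against them.

Two questions remain open. Our rates concern $Z_n$, and rates for the feasible statistic would depend on the estimators of the bias and variance. We also require outcome-free weights, which excludes tuning the matching by cross-validation on outcomes.

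# Appendix

Throughout, $m=n_{11}$, $\phi$ is the standard normal density, and $c,C$ are positive constants that may change from line to line.

## A Examples of Matching Procedures

### A.1 Greedy Matching without Replacement

Process the treated units in a fixed order. Give each one the nearest unused unit of each untreated subgroup, as long as one remains, and break ties by index. The weights lie in $\{0,1\}$.

Change the covariate of one treated unit and compare the two runs. After that unit is processed, the two pools of unused units in a subgroup are equal or differ by one exchange. This remains true at every later step, because two runs that both choose from the common part of their pools choose the same unit. Hence $\|w-w^{(i)}\|_1\le6$, and Theorem 1 gives $d_n\le Cn^{-1/2}$. Whether $B$ vanishes is a separate question (Sävje, 2022).

### A.2 Hub Matching

All our lower bounds use one construction. In the *benchmark population* with scale $b>0$, the four subgroups are equally likely and independent of $X\sim\mathrm{Uniform}[0,1]$. There are two periods, the first outcome is zero, and
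$$\Delta Y(d)=d\,b\sqrt{12}\,(X-\tfrac12)+\epsilon,$$
with $\epsilon\sim N(0,1)$ independent of $(G,S,X)$. Liu's population assumptions hold. We have $\tau=0$ and $V_\tau=b^2$, and $B=0$ for every procedure. Moreover $U_n=\sqrt{12m}\,(\bar X_{11}-\frac12)$, where $\bar X_{11}$ is the treated sample mean.

Fix $\beta=\beta_n\in(0,\frac12]$, and let $\Lambda\in[0,1]$ be a symmetric function of the treated covariates. Call an untreated unit a *hub* if the fractional part of $nX_j$ is at most $\beta$. If a subgroup has no such unit, call all of its units hubs. With $k_{gs}$ the number of hubs in $\mathcal I_{gs}$, set
$$w_j=m\left\{\frac{1-\Lambda}{n_{gs}}+\frac{\Lambda\,\mathbf 1(j\text{ is a hub})}{k_{gs}}\right\},\qquad j\in\mathcal I_{gs}. \tag{4}$$
These weights sum to $m$. Define $w_{ij}$ by the monotone coupling of unit masses at the treated covariates with masses $w_j$ at the covariates in $\mathcal I_{gs}$. Empty subgroups are omitted.

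Let $\mathcal E_n\in\mathcal C_n$ be the event that all four subgroup sizes lie in $[n/8,n/2]$ and all three ratios $k_{gs}/(\beta n_{gs})$ lie in $[\frac12,\frac32]$.

**Lemma 1.** In the benchmark population, suppose $\Lambda\le\lambda$ for a constant $\lambda=\lambda_n$, and $n\beta\ge cn^\eta$ for some $\eta>0$. Then $P(\mathcal E_n^c)$ decays faster than every power of $n$, and conditions (i) and (ii) hold. Moreover,
$$\frac1n\sum_iEw_i^p\le C(1+\lambda^p\beta^{1-p}),\qquad V_E=1+\sum_{(g,s)\ne(1,1)}\frac m{n_{gs}}\left\{1+\Lambda^2\Big(\frac{n_{gs}}{k_{gs}}-1\Big)\right\}.$$
For fixed $\beta$, $V_E=4+3(\beta^{-1}-1)\Lambda^2+o_p(1)$. All conclusions except (ii) also hold under every tilt $P_\theta$.

## B Auxiliary Lemmas

**Lemma 2.** Under Assumptions 1 and 2, for $2<r\le3$ and $m\ge1$,
$$\sup_t|P(N_n\le t\mid\mathcal D_n)-\Phi(t)|\le C\,\frac{\sum_i|w_i|^r}{(\sum_iw_i^2)^{r/2}} .$$
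Under Assumption 3 the left side tends to zero in mean. Consequently, replacing $N_n$ in (1) by an independent standard normal variable changes the distribution function of $Z_n$ by $o(1)$, uniformly.

**Lemma 3.** Let $U\sim N(0,1)$, and let $\rho\in[0,1]$ be a random variable. Let $N\sim N(0,1)$ be independent of $(\rho,U)$. Let $Q_a$ be the probability measure with density $e^{aU-a^2/2}$, and let $\mathcal L_a$ be the law under $Q_a$ of
$$\rho(U-a)+\sqrt{1-\rho^2}\,N .$$
The following are equivalent.

- $\mathcal L_a=N(0,1)$ for every $a\in\mathbb R$.
- The law of $\rho$ under $Q_a$ does not depend on $a$.
- $\rho$ and $U$ are independent.

Moreover, $\mathcal L_0=N(0,1)$ if and only if $E[\rho^k\mathrm{He}_k(U)]=0$ for every $k\ge1$.

We also use the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). For a square-integrable function $W$ of independent variables, it gives
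$$\operatorname{Var}W\le\tfrac12\sum_iE(W-W^{(i)})^2\le\sum_iE(W-W_{-i})^2 .$$
Here $W^{(i)}$ is computed with the $i$th variable redrawn, and $W_{-i}$ is any function of the other variables.

## C Proof of Theorems

### Proof of Theorem 1

Put $\lambda=(1+J_n)/\sqrt n$. In part (a) we may assume $\lambda\le1$. The event $\{m\ge np_{11}/2\}$ belongs to $\mathcal C_n$ and fails with probability at most $C/n$. We restrict all expectations to it. Define
$$H=\sqrt m(\bar\tau-\tau),\qquad \bar v=E[V_E\mid\mathcal C_n],\qquad g_t(v,h)=\Phi\left(\frac{t\sqrt{V_\tau+v}-h}{\sqrt v}\right).$$

*Step 1: reduction to the fluctuation of $V_E$.* Let $r=\min(p,3)$. Since $\sum_iw_i^2\ge m$, Lemma 2 and (2) give
$$|P(Z_n\le t)-Eg_t(V_E,H)|\le Cn^{1-r/2}.$$

Given $\mathcal C_n$, the variable $H$ is $m^{-1/2}$ times a sum of $m$ bounded, centered, i.i.d. terms. The third derivative of $g_t(\bar v,\cdot)$ is at most $C\underline\sigma^{-3}$ in absolute value. Replace the terms one at a time by normal variables with the same variance. By Taylor's theorem, this changes $E[g_t(\bar v,H)\mid\mathcal C_n]$ by at most $Cm^{-1/2}$ in total. After the replacement, the expectation is exactly $\Phi(t)$.

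It remains to compare $V_E$ with $\bar v$. If $y$ denotes the argument of $\Phi$ in $g_t$, then
$$\partial_vg_t=\phi(y)\left\{\frac{y+h/\sqrt v}{2(V_\tau+v)}-\frac y{2v}\right\}.$$
Thus $|\partial_vg_t|\le C(1+|h|)$, uniformly in $t$ and $v\ge\underline\sigma^2$. We conclude that
$$d_n\le Cn^{1-r/2}+C\,E\big[(1+|H|)\,|V_E-\bar v|\big]. \tag{5}$$

*Step 2: concentration.* For $K\ge1$, let $V^K=m^{-1}\sum_i\min(w_i^2,K^2)\sigma_i^2$. By (2),
$$E|V_E-V^K|\le CK^{2-p}.$$
Redrawing the covariate of treated unit $i$ changes $V^K$ by at most $Cm^{-1}(1+K\|w-w^{(i)}\|_1)$. The Efron–Stein inequality, applied given $\mathcal C_n$, yields
$$E\operatorname{Var}(V^K\mid\mathcal C_n)\le CK^2\lambda^2 .$$
For any event $A$ of positive probability, Cauchy–Schwarz now gives
$$E[|V_E-\bar v|\mathbf 1_A]\le C\big\{K^{2-p}+K\lambda P(A)^{1/2}\big\}.$$
Choosing $K=\{\lambda P(A)^{1/2}\}^{-1/(p-1)}\ge1$, we obtain
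$$E[|V_E-\bar v|\mathbf 1_A]\le C\lambda^\gamma P(A)^{\gamma/2}. \tag{6}$$

*Step 3: part (a).* We have $1+|H|\le2\sum_{k\ge0}\mathbf 1(|H|\ge k)$. Hoeffding's inequality gives $P(|H|\ge k)\le2e^{-ck^2}$. Summing (6) over these events bounds the last term of (5) by $C\lambda^\gamma$. Since $r-2\ge\gamma$, we also have $n^{1-r/2}\le\lambda^\gamma$.

If $|w_i|\le L$, take $r=3$ and $K=\max(L,1)$. Then $V^K=V_E$, and Cauchy–Schwarz bounds the last term of (5) by $C\lambda$.

*Step 4: part (b).* Let $W=\sum_{j\notin\mathcal I_{11}}w_j^2\sigma_j^2$. Let $W_{-i}$ be the same sum with $w_j-w_{ij}$ in place of $w_j$. By separability, $W_{-i}$ does not depend on $X_i$, and
$$0\le W-W_{-i}\le C\sum_jw_{ij}w_j .$$
Each row has total mass at most 3, so Cauchy–Schwarz gives
$$\sum_{i\in\mathcal I_{11}}(W-W_{-i})^2\le C\sum_{i,j}w_{ij}w_j^2=C\sum_{j\notin\mathcal I_{11}}w_j^3 .$$
The treated part of $V_E$ is an average of bounded i.i.d. terms. Hence $E\operatorname{Var}(V_E\mid\mathcal C_n)\le C/n$ by Efron–Stein and (2). Apply Cauchy–Schwarz in (5) with $r=3$. ∎

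### Proof of Theorem 2

Use hub matching in the benchmark population with $b=1$, and take
$$\lambda=\bar J_n/\sqrt n,\qquad\beta=\tfrac12\lambda^{p/(p-1)},\qquad\Lambda=\tfrac19\lambda\,\Phi(U_n).$$
Then $n\beta\ge n^{\gamma/2}/2$ and $\lambda^p\beta^{1-p}=2^{p-1}$, so Lemma 1 gives (i), (ii) and (2).

Redrawing a treated covariate changes $U_n$ by at most $\sqrt{12/m}$. It therefore changes $\Lambda$ by at most $\frac19\lambda\sqrt{2/m}$. By (4), $\|w-w^{(i)}\|_1$ is at most $6m$ times this change, which is at most $\bar J_n$.

By Lemma 1, $V_E=V(U_n)$, where $V(u)=v_0+v_1\Phi(u)^2$ and the coefficients $v_0\ge1$ and $v_1\ge0$ are $\mathcal C_n$-measurable. On $\mathcal E_n$ we have $v_0\le13$ and
$$\frac1{6\beta}\le\frac{n_{gs}}{k_{gs}}-1\le\frac2\beta .$$
Since $\lambda^2/\beta=2\lambda^\gamma$, it follows that $c\lambda^\gamma\le v_1\le C\lambda^\gamma$ on $\mathcal E_n$.

The errors are normal, so $P(Z_n\le0\mid\mathcal D_n)=\Phi(-U_n/\sqrt{V(U_n)})$ when $m\ge1$. Given $\mathcal C_n$, the variable $U_n$ is symmetric. Therefore
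$$P(Z_n\le0\mid\mathcal C_n)-\frac12=\frac12E\left[\Phi\Big(\frac{|U_n|}{\sqrt{V(-|U_n|)}}\Big)-\Phi\Big(\frac{|U_n|}{\sqrt{V(|U_n|)}}\Big)\,\Big|\,\mathcal C_n\right].$$
The integrand is nonnegative because $V$ is nondecreasing. It is at least $c\lambda^\gamma$ on $\mathcal E_n\cap\{1\le|U_n|\le2\}$, and the probability of this event has a positive limit. The event $m=0$ also contributes nonnegatively. This proves the lower bound.

Finally, let $p>4$ and $\lambda=n^{-1/2}$. Condition (iii) follows from (2) by symmetry. For (iv), replace one whole observation. The weights are at most $n$, so we may ignore the event that either sample violates $\mathcal E_n$. Otherwise the ingredients of (4) change as follows.

- The number $m$ changes by at most 1, $U_n$ by $O(n^{-1/2})$, and $\Lambda$ by $O(1/n)$.
- The uniform distribution on each subgroup changes by $O(1/n)$ in $\ell^1$.
- The uniform distribution on its hubs changes only if the old or new observation is a hub. This has probability at most $2\beta$, and the change is then $O(1/(n\beta))$.

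The fourth moment in (iv) is thus at most $C\{1+\beta(\lambda/\beta)^4\}$. Since $\lambda/\beta\ge1$ and $p>4$, this is at most $C\{1+\beta(\lambda/\beta)^p\}=O(1)$. ∎

### Proof of Theorem 3

The pair $(V_E,U_n)$ is tight on $[0,\infty]\times\mathbb R$. It therefore suffices to prove the equivalences along any subsequence on which it converges in law under $P$, say to $(V,U)$. Then $U\sim N(0,1)$. Put $\rho=\{V_\tau/(V_\tau+V)\}^{1/2}$. The map $V\mapsto\rho$ is a homeomorphism of $[0,\infty]$ onto $[0,1]$.

Fix $h$, and set $\theta_n=h/\sqrt n$ and $a=h\sqrt{p_{11}V_\tau}$. In this proof, $U_n$ and $\rho_n$ denote the versions computed at $\theta=0$. The log-likelihood ratio of the sample is
$$m\{\theta_n\bar\tau-\kappa(\theta_n)\}=aU_n-a^2/2+o_p(1).$$
The two sequences of laws are therefore contiguous, and Assumption 3 holds under $P_{\theta_n}$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $(V_E,U_n)$ under $P_{\theta_n}$ is its limit law under $P$ multiplied by $e^{aU-a^2/2}$.

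The versions of $U_n$ and $\rho_n$ computed at $\theta_n$ equal $U_n-a+o_p(1)$ and $\rho_n+o(1)$. By (1) and Lemma 2, $Z_n$ converges under $P_{\theta_n}$ to the law $\mathcal L_a$ of Lemma 3. Along the subsequence, statements (a), (b) and (c) are thus the three equivalent statements of that lemma.

For the last assertion, all moments of $U_n$ are bounded because $\tau(\cdot)$ is bounded. Hence $E[\rho_n^k\mathrm{He}_k(U_n)]\to E[\rho^k\mathrm{He}_k(U)]$ along the subsequence, and the last part of Lemma 3 applies. ∎

### Proof of Theorem 4

It suffices to work on a compact interval $I$ of values of $\theta$. There $\kappa''$ is bounded away from zero and $\kappa'''$ is bounded. The score of the sample is
$$m\{\bar\tau-\kappa'(\theta)\}=\sqrt{m\kappa''(\theta)}\,U_n. \tag{7}$$
For fixed $n$ it is bounded, which justifies the differentiations under the expectation below.

*Part (a).* Fix a countable dense set of functions $\chi$ in $C[0,\infty]$. For one such function, put $\psi_n(\theta)=E_\theta\,\chi(V_E)$. By (7), $|\psi_n'|\le C\sqrt n$.

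Let $\Theta\subset I$ be the Borel set on which $V_E$ converges in law, and let $\psi$ be the limit of $\psi_n$ on $\Theta$. By Egorov's theorem, $\Theta$ is, up to a null set, a countable union of measurable sets $\Theta_j$ on which the convergence is uniform. Each $\psi_n$ is continuous, so the restriction of $\psi$ to $\Theta_j$ is continuous.

Let $\theta\in\Theta_j$ be a Lebesgue density point of $\Theta_j$, and let $h\in\mathbb R$. By the density property, there are points $\theta_n\in\Theta_j$ with $\theta_n=\theta+h/\sqrt n+o(n^{-1/2})$. Using in turn the derivative bound, uniform convergence and continuity,
$$\psi_n(\theta+h/\sqrt n)=\psi_n(\theta_n)+o(1)=\psi(\theta_n)+o(1)\to\psi(\theta).$$

Almost every point of $\Theta_j$ is a density point. Taking countable unions of the exceptional sets, we find that condition (b) of Theorem 3 holds with base population $P_\theta$ for almost every $\theta\in\Theta$. Wherever Assumption 3 also holds, Theorem 3 gives normality.

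*Part (b).* Fix $t\in\mathbb R$ and define
$$f(\rho,u)=e^{it\rho u-t^2(1-\rho^2)/2}-e^{-t^2/2},\qquad g_n(\theta)=E_\theta[f(\rho_n,U_n);\,m\ge1].$$
Wherever Assumption 3 holds, Lemma 2 gives
$$E_\theta e^{itZ_n}-e^{-t^2/2}=g_n(\theta)+o(1). \tag{8}$$
We show that the functions $g_n$ at widely separated sample sizes are nearly orthogonal on $I$.

For every $\rho$, $\int f(\rho,u)\phi(u)\,du=0$. We may therefore define
$$F(\rho,u)=\frac1{\phi(u)}\int_{-\infty}^uf(\rho,y)\phi(y)\,dy=-\frac1{\phi(u)}\int_u^\infty f(\rho,y)\phi(y)\,dy,$$
which solves $\partial_uF-uF=f$. We have $|f|\le2$ and $|\partial_\rho f|\le C(1+|u|)$. Using the first integral for $u\le0$ and the second for $u\ge0$, we see that $F$ and $\partial_\rho F$ are bounded. Hence $|\partial_uF|\le C(1+|u|)$.

With the data held fixed,
$$\partial_\theta U_n=-\sqrt{m\kappa''}-\frac{\kappa'''}{2\kappa''}U_n,\qquad|\partial_\theta\rho_n|\le C. \tag{9}$$
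Define
$$\Gamma_n(\theta)=E_\theta\big[(m\kappa'')^{-1/2}F(\rho_n,U_n);\,m\ge1\big].$$
Note that $E[m^{-1/2};m\ge1]\le Cn^{-1/2}$ and $E_\theta[U_n^2\mid m]=1$. Differentiating with (7) and (9), we obtain, uniformly on $I$,
$$|\Gamma_n|\le Cn^{-1/2},\qquad \Gamma_n'=E_\theta[U_nF-\partial_uF;\,m\ge1]+O(n^{-1/2})=-g_n+O(n^{-1/2}).$$
The same formulas give $|g_k'|\le C\sqrt k$. Integration by parts therefore yields, for $k\le n$,
$$\left|\int_Ig_n\,\overline{g_k}\,d\theta\right|\le C\sqrt{k/n}. \tag{10}$$

Let $M_R=(\log R)^{-1}\sum_{n\le R}g_n/n$. By (10),
$$\int_I|M_R|^2\,d\theta\le\frac C{\log^2R}\sum_{n\le R}n^{-3/2}\sum_{k\le n}k^{-1/2}\le\frac C{\log R}.$$
This is summable along $R_j=e^{j^2}$, so $M_{R_j}\to0$ almost everywhere. Since $|g_n|\le2$ and $\log R_{j+1}/\log R_j\to1$, it follows that $M_R\to0$ almost everywhere.

Discard the exceptional sets for all rational $t$. By (8), the logarithmic averages of the characteristic functions of $Z_n$ converge to $e^{-t^2/2}$ at every rational $t$. The averaged laws are tight, because $E_\theta Z_n^2\le E_\theta(U_n^2+N_n^2)\le2$. They therefore converge weakly to $N(0,1)$.

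*The counterexample.* Use hub matching with $b=1$, $\beta=\frac12$ and $\Lambda=|\sin(\sqrt n\,\bar\tau)|$. By Lemma 1, condition (2), and hence Assumption 3, holds under every $P_\theta$. With $c_\theta=2\sqrt{\kappa''(\theta)}$,
$$V_E=4+3\sin^2\{\sqrt n\,\kappa'(\theta)+c_\theta U_n\}+o_p(1).$$

Let $\theta\ne0$, so that $\kappa'(\theta)\ne0$. The sequence $\sqrt n\,\kappa'(\theta)$ is unbounded and its increments vanish. For every $a$, it therefore converges to $c_\theta a$ modulo $\pi$ along some subsequence. Along that subsequence, $Z_n$ converges to the law $\mathcal L_a$ of Lemma 3 with
$$\rho=\big\{1+(4+3\sin^2(c_\theta U))/\kappa''(\theta)\big\}^{-1/2}.$$
This $\rho$ is not independent of $U$, so $\mathcal L_a\ne N(0,1)$ for some $a$. ∎

### Proof of Theorem 5

By (1), $Z_n=U_n\cos A_n+N_n\sin A_n$. Hence
$$Z_n\le\max_{\alpha\in[a_n,a_n+\omega]}(U_n\cos\alpha+N_n\sin\alpha)+o_p(1).$$
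Apply the central limit theorem to $U_n$ given $\mathcal C_n$, and Lemma 2 to $N_n$ given $\mathcal D_n$. Every subsequential limit of $(a_n,U_n,N_n)$ then has the form $(a,U,N)$, where $(U,N)$ is standard bivariate normal and independent of $a$.

Write $(U,N)$ in polar coordinates, with radius $R$ and an independent uniform angle. The limiting maximum equals $R\cos y$, where $y$ is the angular distance to the arc $[a,a+\omega]$. It exceeds $z$ with probability
$$\frac\omega{2\pi}P(R>z)+\frac1{2\pi}\int_{-\pi/2}^{\pi/2}P(R\cos y>z)\,dy=\frac\omega{2\pi}e^{-z^2/2}+1-\Phi(z).$$
This expression is continuous in $z$, which proves (3). The lower tail is handled in the same way.

For attainment, choose $a$ with $[a,a+\omega]\subset(0,\pi/2)$. The function $\alpha\mapsto(z-u\cos\alpha)/\sin\alpha$ has derivative $(u-z\cos\alpha)/\sin^2\alpha$. Its minimizer $A(u)$ on the arc is therefore the continuous function for which $\cos A(u)$ is the point of $[\cos(a+\omega),\cos a]$ nearest to $u/z$. By the definition of $A$,
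$$\{U\cos A(U)+N\sin A(U)>z\}=\Big\{\max_{\alpha\in[a,a+\omega]}(U\cos\alpha+N\sin\alpha)>z\Big\}.$$

Take the benchmark population with $b=2/\tan a$, so that $b^2\tan^2A(u)\ge4$. For a sufficiently small fixed $\beta$, the equation
$$4+3(\beta^{-1}-1)\Lambda^2=b^2\tan^2A(U_n)$$
defines $\Lambda\in[0,1]$. By Lemma 1, the resulting hub matching satisfies (i)–(iii) and has $A_n=A(U_n)+o_p(1)$. Thus $P(Z_n>z)$ converges to the right side of (3). ∎

### Proof of Theorem 6

The law of large numbers and the triangle inequality in the empirical $L^2$ norm give $\widehat V_\tau\xrightarrow{p}V_\tau$.

Put $e_i=\widehat\mu_i^{G_iS_i}-\mu^{G_iS_i}(X_i)$. These errors are bounded, so Hölder's inequality gives
$$\frac1n\sum_iw_i^2e_i^2\le\Big(\frac1n\sum_i|w_i|^p\Big)^{2/p}\Big(\frac1n\sum_i|e_i|^{2p/(p-2)}\Big)^{1-2/p}=o_p(1).$$

For independent centered variables and $1\le q\le2$, von Bahr and Esseen (1965) show that $E|\sum_i\xi_i|^q\le2\sum_iE|\xi_i|^q$. Apply this given $\mathcal D_n$, with $q=\min(p,3)/2$, to obtain
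$$E\Big|\frac1n\sum_iw_i^2(\epsilon_i^2-\sigma_i^2)\Big|^q\le Cn^{1-q}\to0 .$$

Since $V_E=O_p(1)$, the last two displays give $\widehat V-V_\tau-V_E=o_p(1)$. The ratio converges because $V_E\ge\underline\sigma^2$. The expansion of the feasible statistic follows because $Z_n$ is tight. The coverage claim follows from Theorem 5 with $\omega=\pi/2$ when $V_\tau>0$, and from Lemma 2 when $V_\tau=0$. ∎

## D Proof of Lemmas

### Proof of Lemma 1

The fractional part of $nX_j$ is uniform for untreated units. Binomial tail bounds therefore give $P(\mathcal E_n^c)\le Ce^{-cn\beta}$. Condition (i) holds by construction, since ties have probability zero.

Under the monotone coupling, the average matching distance is the Wasserstein-1 distance between two laws. The first is the empirical law of the treated covariates. The second is a mixture of the empirical laws of the untreated subgroup and of its hubs. The distribution function of $X$, given that the fractional part of $nX$ is at most $\beta$, is within $1/n$ of the uniform one. The number of hubs diverges. All three empirical laws therefore converge in probability to the uniform law. The distance is at most one, so it tends to zero in mean, which gives (ii).

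On $\mathcal E_n$, non-hubs have weight at most 4, and the $O(n\beta)$ hubs have weight at most $4+8\lambda/\beta$. Off $\mathcal E_n$, all weights are at most $n$. This gives the moment bound.

Squaring (4) gives
$$\sum_{j\in\mathcal I_{gs}}w_j^2=m^2\left\{\frac{1-\Lambda^2}{n_{gs}}+\frac{\Lambda^2}{k_{gs}}\right\},$$
which is the formula for $V_E$. For fixed $\beta$, we have $m/n_{gs}\to1$ and $k_{gs}/n_{gs}\to\beta$ in probability. Only the proof of (ii) used that the treated covariates are uniform. ∎

### Proof of Lemma 2

Given $\mathcal D_n$, the weights are fixed and the $\epsilon_i$ are independent and centered. The Berry–Esseen inequality with $r$ moments (Petrov, 1995, Chapter 5) bounds the Kolmogorov distance by
$$C\,\frac{\sum_i|w_i|^rE[|\epsilon_i|^r\mid\mathcal D_n]}{(\sum_iw_i^2\sigma_i^2)^{r/2}} .$$
Assumption 2 gives the stated bound.

For $r=3$, that bound is at most $C(\max_iw_i^2/\sum_iw_i^2)^{1/2}$. This quantity is bounded and is $o_p(1)$ under Assumption 3, so it tends to zero in mean. The last claim follows by conditioning on $\mathcal D_n$, which fixes $\rho_n$ and $U_n$. ∎

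### Proof of Lemma 3

Write $e(a)=e^{aU-a^2/2}$ and $\psi_k(a)=E[\rho^ke(a)]\in[0,1]$. Integrating out $N$ gives
$$e^{-z^2/2}\int e^{zy}\,d\mathcal L_a(y)=E\big[e(a)\,e^{z\rho(U-a)-z^2\rho^2/2}\big]=E\,e(a+z\rho).$$
The right side is entire in $z$, because $\rho$ is bounded and $U$ is normal. It equals one at $z=0$, and its $k$th derivative there is $E[\rho^ke^{(k)}(a)]=\psi_k^{(k)}(a)$. Hence
$$\mathcal L_a=N(0,1)\iff\psi_k^{(k)}(a)=0\text{ for all }k\ge1 .$$
Since $e^{(k)}(0)=\mathrm{He}_k(U)$, this proves the last assertion.

If $\mathcal L_a=N(0,1)$ for every $a$, then each $\psi_k$ is a polynomial. It is bounded, so it is constant. Conversely, if every $\psi_k$ is constant, then $\mathcal L_a=N(0,1)$ for every $a$.

The numbers $\psi_k(a)$ are the moments of $\rho$ under $Q_a$. They are all constant in $a$ exactly when the law of $\rho$ under $Q_a$ does not depend on $a$. Finally, by uniqueness of the two-sided Laplace transform, $\psi_k$ is constant exactly when $E[\rho^k\mid U]=E\rho^k$ almost surely. Because $\rho$ is bounded, this holds for all $k$ if and only if $\rho$ and $U$ are independent. ∎
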